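# Local Dimension Reduction at Bounded Aspect Ratio: A Characterization of Nowhere Dense Classes

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask for which graphs the dimension in the Johnson–Lindenstrauss lemma can be improved, if only the lengths of the edges are to be preserved and these lengths are within a bounded ratio of each other. For a class of graphs closed under subgraphs, dimension $o(\log n)$ suffices for every fixed accuracy and ratio if and only if the class is nowhere dense. Thus short subdivisions of large cliques, which appear in a lower bound of Schechtman and Shraibman, are the only obstruction. The main tool is a bound on the rank of approximate positive semidefinite completions.

**Keywords** Johnson–Lindenstrauss lemma · Dimension reduction · Nowhere dense graphs · Matrix completion

## 1 Introduction

Let $G=(V,E)$ be a graph on $V=[n]$, and let $0<\varepsilon\le 1/2$ and $A\ge1$. Denote by $k_{\varepsilon,A}(G)$ the least $k$ with the following property. Whenever $x_1,\dots,x_n\in\mathbb R^n$ satisfy $1\le\|x_u-x_v\|\le A$ for all $uv\in E$, there are $y_1,\dots,y_n\in\mathbb R^k$ with
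$$(1-\varepsilon)\|x_u-x_v\|\le\|y_u-y_v\|\le(1+\varepsilon)\|x_u-x_v\|\qquad(uv\in E).$$
Nothing is required of the nonedges. We call $A$ the aspect ratio.

The lemma of Johnson and Lindenstrauss [11] gives $k_{\varepsilon,A}(G)=O(\varepsilon^{-2}\log n)$ for every graph. Schechtman and Shraibman [17, Theorem 9] showed that sparsity alone does not help. They found a nearest neighbors graph with $O(n)$ edges and aspect ratio less than 3 that needs dimension $\Omega(\log n)$ for small $\varepsilon$. Their graph contains a clique on about $\sqrt{2n}$ vertices with every edge subdivided once, and this is what their proof exploits. We ask whether anything else can force a logarithmic dimension.

Call a subdivision of a graph *$r$-short* if every edge is replaced by a path of length at most $r$. A class of graphs is *nowhere dense* [16] if for every $r$ there is an $h$ such that no member contains an $r$-short subdivision of $K_h$. Theorem 7 answers our question for classes closed under subgraphs. If the class is nowhere dense, then $k_{\varepsilon,A}(G)=o(\log n)$ for all fixed $\varepsilon$ and $A$. If it is not, then for some fixed $A$ it contains arbitrarily large graphs that need dimension $\Omega(\log n)$. No particular sublogarithmic function works for all nowhere dense classes; see Sect. 5.

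The dichotomy follows from two estimates for individual graphs. Let $d_r(G)$ be the largest average degree of a graph which has an $r$-short subdivision inside $G$. We show in Theorems 5 and 6 that, for $A\ge12$ and every integer $r\ge(A/\varepsilon)^C$,
$$\frac19\log\frac{d_{\lfloor A/12\rfloor}(G)}4\;\le\; k_{\varepsilon,A}(G)\;\le\; r\log\big(2+d_r(G)\big)+C\,\frac{\log n}{\log r}.$$
Throughout, $C$ and $c$ denote positive absolute constants, which may change from line to line, and logarithms are natural.

The closest earlier work is that of Jain and Tu [10]. They obtained $\Omega(\log n)$ lower bounds for graphs of maximum degree 3 with aspect ratio $O(\log n)$, so some restriction on $A$ is necessary. They asked what happens when both the degree and the aspect ratio are bounded [10, Question 3.8]. Our theorem excludes logarithmic lower bounds there, and in classes of unbounded degree as well, although it does not give a dimension independent of $n$. For exact preservation of arbitrary edge lengths, the dimension [4, 15] is bounded on a class if and only if the treewidth is bounded [6]. Upper bounds for local embeddings were also obtained in [1, 3]. These use the fact that the pairs to be preserved are near neighbors, and do not apply to a prescribed graph.

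The upper bound rests on a result about inner products, which involves no aspect ratio and is proved in Sect. 2. Distances are treated in Sect. 3, and classes of graphs in Sect. 4.

## 2 The Rank of Some Positive Semidefinite Completions

Fix a linear order on $V$. Let $W_j(v)$ be the set of vertices $p$ for which there is a walk of length at most $j$ from $v$ to $p$ with no vertex smaller than $p$. The *weak coloring number* $\operatorname{wcol}_j(G)$ of Kierstead and Yang [13] is the minimum over all orders of $\max_v|W_j(v)|$. Adding an edge at the start of a walk shows that, if $uv\in E$ and $u<v$, then
$$W_j(u)\subset W_{j+1}(v),\qquad \{p\in W_j(v):p\le u\}\subset W_{j+1}(u).\tag{1}$$

**Theorem 1** *Let $K\ge2$ be an integer and put $r=2K^{66}$. For every graph $G$ on $[n]$ and all unit vectors $x_1,\dots,x_n\in\mathbb R^n$ there are $y_1,\dots,y_n\in\mathbb R^k$, with*
$$k\le C\Big(\frac{\log n}{\log K}+r\log\big(2\operatorname{wcol}_r(G)\big)\Big),$$
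*such that $|\langle y_u,y_v\rangle-\langle x_u,x_v\rangle|\le C/K$ whenever $u=v$ or $uv\in E$.*

In matrix terms, the diagonal and edge entries of a correlation matrix agree, up to $C/K$, with those of a positive semidefinite matrix of rank at most $k$. We have not tried to optimize the exponent 66.

The proof starts with a Gaussian map into a dimension that is too small for the Johnson–Lindenstrauss lemma. This map distorts some edges badly, but on each set $W_r(v)$ the damage is essentially confined to a few directions, and can be undone by a matrix depending on $v$. The main task is to choose these matrices consistently, since a vertex may lie in very many of the sets.

For matrices, $\|\cdot\|$ is the Hilbert–Schmidt norm and $\|\cdot\|_{\rm op}$ is the operator norm. Let $\mathcal B$ be the compact convex set of symmetric $k\times k$ matrices $B$ with
$$B\succeq K^{-1}I,\qquad\|B-I\|\le K.$$
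Given $z_1,\dots,z_n\in\mathbb R^k$ and $\eta>0$, say that $B$ *fits* a set $W\subset[n]$ if
$$|\langle z_u,Bz_v\rangle-\langle x_u,x_v\rangle|\le\eta\qquad\text{for all }u,v\in W.$$

The proof uses three lemmas. The point of the first is that the coefficient of $\log n$ does not depend on $\eta$. Its greedy step is an energy increment argument of the kind used in [7].

**Lemma 2** *Let $K$ exceed a suitable absolute constant and let $0<\eta\le1$. Let $x_1,\dots,x_n\in\mathbb R^n$ be unit vectors, and suppose we are given $n$ subsets of $[n]$, each of size at most $w$. Then for some*
$$k\le C\Big(\frac{\log n}{\log K}+(K/\eta)^4\log 2w\Big)$$
*there are $z_1,\dots,z_n\in\mathbb R^k$ such that each of the given sets is fitted by a matrix in $\mathcal B$.*

*Proof* Put
$$\kappa=K^{1/4},\qquad\theta=\frac{\eta}{4\kappa^2},\qquad s=2\lceil K/\theta^2\rceil+2,\qquad k=\Big\lceil\frac{8\log n}{\log K}+20s^2\log2w\Big\rceil.$$
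Then $s\le36(K/\eta)^2$, so $k$ is of the required size. Also $k\ge s(s+1)$ and $k\ge20s$. Let $T$ be a $k\times n$ matrix with independent $N(0,1/k)$ entries, and put $z_v=Tx_v$.

For a subspace $S$, let $T_S$ be the restriction of $T$ to $S$ and let $\sigma_i$ be its singular values. Call $S$ *good* if
$$\sum_i(\sigma_i-1)^2\le(\kappa-1)^2\qquad\text{and}\qquad\sigma_i\ge1/\kappa\ \text{ for all }i.$$
Fix $S$ with $\dim S\le s$. The quantity $(\sum(\sigma_i-1)^2)^{1/2}$ is the distance from $T_S$ to the set of isometries, so it is a 1-Lipschitz function of $T$. Its mean is at most
$$\big(\mathbb E\|T_S^*T_S-I\|^2\big)^{1/2}\le\big(s(s+1)/k\big)^{1/2}\le1.$$
By Gaussian concentration, the first condition fails with probability at most $e^{-k(\kappa-2)^2/2}$.

If the first condition holds, then $\|T_S\|_{\rm op}\le\kappa$. If in addition the second fails, some point $p$ of a fixed $\kappa^{-2}$-net of the unit sphere of $S$ has $\|Tp\|\le2/\kappa$. The net can be taken of size at most $(3\kappa^2)^s$, and $\Pr[\|Tp\|\le t]\le(\sqrt e\,t)^k$. Hence, for large $\kappa$, the probability that $S$ is not good is at most
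$$e^{-k(\kappa-2)^2/2}+(3\kappa^2)^s(4/\kappa)^k\le\kappa^{-k/2}<(nw^s)^{-1}.$$
We can therefore fix $T$ so that every subspace spanned by at most $s$ vectors $x_v$, with indices in one of the given sets, is good.

Let $W$ be one of these sets. Put $h(S)=\|P_S(T^*T-I)P_S\|^2$, where $P_S$ is the orthogonal projection. For good $S$,
$$h(S)=\sum_i(\sigma_i^2-1)^2\le(\kappa+1)^2(\kappa-1)^2\le K.$$
Start with $S=\{0\}$. As long as there are $u,v\in W$ such that $S'=S+\operatorname{span}(x_u,x_v)$ has $h(S')>h(S)+\theta^2$, replace $S$ by $S'$. By the choice of $s$, the process stops at a good subspace $S$.

Put $H=T_S^*T_S$ and
$$B=I+T_S(H^{-2}-H^{-1})T_S^*.$$
The eigenvalues of $B$ are 1 and the numbers $\sigma_i^{-2}$. Thus $B\succeq\kappa^{-2}I$. Since $|\sigma_i^{-2}-1|\le2\kappa^2|\sigma_i-1|$, we also have $\|B-I\|\le2\kappa^3\le K$. So $B\in\mathcal B$.

Given $u,v\in W$, write $x_u=p+q$ and $x_v=p'+q'$, with $p,p'\in S$ and $q,q'\perp S$. The stopping rule gives
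$$\|T_S^*Tq\|\le\theta,\qquad\|T_S^*Tq'\|\le\theta,\qquad|\langle Tq,Tq'\rangle-\langle q,q'\rangle|\le\theta.$$
Since $BT_S=T_SH^{-1}$, we have $\langle Tp,BTp'\rangle=\langle p,p'\rangle$, and each of $\langle Tq,BTp'\rangle$ and $\langle Tp,BTq'\rangle$ is at most $\kappa^2\theta$ in absolute value. Finally,
$$|\langle Tq,BTq'\rangle-\langle q,q'\rangle|\le\theta+\kappa^4\theta^2.$$
The total error is at most $4\kappa^2\theta=\eta$. □

The second lemma lets neighboring vertices make nearly the same choices. Say that two sequences of sets $U_1,\dots,U_J$ and $U_1',\dots,U_J'$ *interlace* if $U_j\subset U'_{j+1}$ and $U'_j\subset U_{j+1}$ for all $j<J$.

**Lemma 3** *For each set $U$ in some family, let $Q_U(\xi)=\|\xi\|^2+\phi_U(\xi)$ be a function on a Euclidean space. Assume that $\phi_U$ is convex and lower semicontinuous, takes values in $[0,\infty]$, and is somewhere finite. Assume also that $\phi_U\le\phi_{U'}$ whenever $U\subset U'$. Let $m(U)$ be the minimum of $Q_U$, attained at $\xi(U)$.*

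(i) *For every $\xi$ we have $\|\xi-\xi(U)\|^2\le Q_U(\xi)-m(U)$. In particular, if $U\subset U'$, then $\|\xi(U')-\xi(U)\|^2\le m(U')-m(U)$.*

(ii) *If $(U_j)$ and $(U'_j)$ interlace and $m\le M$ on all these sets, then*
$$\Big|\frac1J\sum_j\big(m(U_j)-m(U_j')\big)\Big|\le\frac MJ,\qquad\Big\|\frac1J\sum_j\big(\xi(U_j)-\xi(U_j')\big)\Big\|\le4\sqrt{\frac MJ}.$$

*Proof* Part (i) is the strong convexity of $Q_U$. The first inequality in (ii) follows by summing $m(U_j)\le m(U'_{j+1})$, and then exchanging the two sequences. For the second, note that
$$\sum_{j<J}\big(m(U'_{j+1})-m(U_j)\big)+\sum_{j<J}\big(m(U_{j+1})-m(U'_j)\big)\le2M,$$
and that all the terms are nonnegative. By (i) and the Cauchy–Schwarz inequality,
$$\sum_{j<J}\|\xi(U'_{j+1})-\xi(U_j)\|\le\sqrt{2MJ}.$$
The two remaining vectors, $\xi(U_1')$ and $\xi(U_J)$, have norm at most $\sqrt M$. □

The third lemma will allow us to change a quadratic form while hardly moving the vectors on which it is already correct.

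**Lemma 4** *Let $F$ be a symmetric $k\times k$ matrix and let $Z\subset\mathbb R^k$ be finite. Suppose $|\langle z,Fz'\rangle|\le2\eta$ for all $z,z'\in Z$. Then there is a matrix $X$ with*
$$X+X^*=F,\qquad\|X\|\le\|F\|,\qquad\|Xz\|^2\le\eta\|F\|\quad(z\in Z).$$

*Proof* We may assume that $Z$ is nonempty. The first two conditions define a compact convex set. By the minimax theorem, it is enough to find, for each probability vector $(\lambda_z)$, a member $X$ of this set with $\sum\lambda_z\|Xz\|^2\le\eta\|F\|$.

Work in an orthonormal eigenbasis of $\sum\lambda_zzz^*$, with eigenvalues $a_1\ge\dots\ge a_k$. Put $X_{ij}=F_{ij}$ for $i<j$, $X_{ii}=F_{ii}/2$, and $X_{ij}=0$ for $i>j$. Then
$$\sum_z\lambda_z\|Xz\|^2=\sum_{i,j}X_{ij}^2a_j\le\frac12\sum_{i,j}F_{ij}^2\sqrt{a_ia_j}\le\frac12\|F\|\Big(\sum_{i,j}F_{ij}^2a_ia_j\Big)^{1/2}.$$
The last sum equals $\sum_{z,z'}\lambda_z\lambda_{z'}\langle z,Fz'\rangle^2$, which is at most $4\eta^2$. □

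*Proof of Theorem 1* We may assume that $K$ is large, since otherwise $y_v=0$ will do. Number the vertices in an order attaining $\operatorname{wcol}_r(G)$, and put
$$\gamma=K^{-4},\quad N=K^6,\quad\eta=K^{-15},\quad J=K^{60},\quad L=K^{66},\quad\delta=K^{-64}.$$
Thus $r=2L$, $N\gamma=K^2$ and $\delta=\gamma/J=K^2/L$. Apply Lemma 2 to the sets $W_r(v)$. This gives vectors $z_v$ in a space of the required dimension. Since a matrix in $\mathcal B$ fits $\{v\}$, we have $\|z_v\|^2\le2K$. We shall construct matrices $M_v$ and put $y_v=M_vz_v$.

*Step 1: A path of quadratic forms at each vertex.* For a subset $U$ of some $W_r(v)$, let $B(U)$ be the matrix closest to $I$ among those in $\mathcal B$ that fit $U$. Put $e(U)=\|B(U)-I\|^2\le K^2$. Lemma 3 applies to $\xi=B-I$, with $\phi_U$ equal to 0 when $B\in\mathcal B$ fits $U$, and to $\infty$ otherwise.

For $t=0,1,\dots,n$ define
$$B_v(t)=\frac1L\sum_{j=L+1}^{2L}B\big(W_j(v)\cap[1,t]\big),\qquad e_v(t)=\frac1L\sum_{j=L+1}^{2L}e\big(W_j(v)\cap[1,t]\big).$$
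Extend both functions to $[0,n]$ by linear interpolation. Then $B_v(t)$ belongs to $\mathcal B$ and fits $W_L(v)\cap[1,t]$. The function $e_v$ is nondecreasing and at most $K^2$, with $e_v(0)=0$ and $B_v(0)=I$. Moreover,
$$\|B_v(t)-B_v(t')\|^2\le3\,|e_v(t)-e_v(t')|.\tag{2}$$
Indeed, for integers $t,t'$ this holds without the factor 3, by Lemma 3(i) and convexity. It then holds without that factor for $t,t'$ between two consecutive integers, and any interval splits into at most three pieces of these two kinds.

If $uv\in E$ and $u<v$, then (1) and Lemma 3(ii) give
$$|e_u(t)-e_v(t)|\le\delta,\qquad\|B_u(t)-B_v(t)\|\le4\sqrt\delta\qquad(0\le t\le u).\tag{3}$$

*Step 2: Dividing the path into stages.* For $0\le i\le N$, let $\tau_{v,i}$ be the largest $t\in[0,n]$ with $e_v(t)\le i\gamma$. Thus $e_v(\tau_{v,i})=\min(i\gamma,e_v(n))$. Put
$$B_{v,i}=B_v(\tau_{v,i}),\qquad F_{v,i}=B_{v,i}-B_{v,i-1}\quad(i\ge1).$$
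By (2), $B_{v,0}=I$ and $\|F_{v,i}\|^2\le3\gamma$. Also $B_{v,N}=B_v(n)$, which fits $W_L(v)$.

For $1\le i\le N$ and $1\le j\le J$ let
$$U_{v,i,j}=\{p\in W_j(v):e_v(p)\le(i-2)\gamma+j\delta\}.$$
These sets increase with $j$, and are contained in $W_L(v)\cap[1,\tau_{v,i-1}]$. So both $B_{v,i-1}$ and $B_{v,i}$ fit them, and
$$|\langle z_p,F_{v,i}z_{p'}\rangle|\le2\eta\qquad(p,p'\in U_{v,i,j}).$$

For a set $U\subset[n]$ and a symmetric matrix $F$, let $X(U,F)$ be the minimizer, and $m(U,F)$ the minimum, of
$$Q_U(X)=\|X\|^2+\frac\gamma\eta\max_{p\in U}\|Xz_p\|^2\qquad\text{subject to }X+X^*=F.$$
The maximum over the empty set is taken to be 0. For fixed $F$ this is again the setting of Lemma 3. By Lemma 4,
$$m(U_{v,i,j},F_{v,i})\le3\gamma+\gamma\|F_{v,i}\|\le4\gamma.\tag{4}$$
Define
$$X_{v,i}=\frac1J\sum_{j=1}^JX(U_{v,i,j},F_{v,i}).$$
It follows from (4) that
$$X_{v,i}+X_{v,i}^*=F_{v,i},\qquad\|X_{v,i}\|\le2\sqrt\gamma,\qquad\|X_{v,i}z_p\|\le2\sqrt\eta\quad(p\in U_{v,i,1}).\tag{5}$$

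*Step 3: The embedding.* We lift the path of forms to a path of matrices by a parallel transport, in the spirit of Kato [12]. For $s\in[i-1,i]$ put $\tilde B_v(s)=B_{v,i-1}+(s-i+1)F_{v,i}$, which belongs to $\mathcal B$. Let $M_v(s)$, $0\le s\le N$, be the continuous solution of
$$M_v(0)=I,\qquad M_v'=M_v\tilde B_v^{-1}X_{v,i}\quad\text{on }(i-1,i).$$
Both $M_v^*M_v$ and, by (5), $\tilde B_v$ solve the linear equation
$$Y'=X_{v,i}^*\tilde B_v^{-1}Y+Y\tilde B_v^{-1}X_{v,i},\qquad Y(0)=I.$$
Hence $M_v^*M_v=\tilde B_v$. In particular,
$$\|M_v\|_{\rm op}\le\sqrt{2K},\qquad\|M_v^{-1}\|_{\rm op}\le\sqrt K,\qquad\|M_v'z\|\le\sqrt K\,\|X_{v,i}z\|\quad(z\in\mathbb R^k),\tag{6}$$
the last because $M_v\tilde B_v^{-1}=(M_v^*)^{-1}$.

Put $y_v=M_v(N)z_v$. Since $B_{v,N}$ fits $W_L(v)$,
$$|\langle M_v(N)z_u,y_v\rangle-\langle x_u,x_v\rangle|\le\eta\qquad(u\in W_1(v)).$$
Taking $u=v$ gives the required estimate on the diagonal, and shows that $\|y_v\|\le2$. It remains to prove that, for every edge $uv$ with $u<v$,
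$$\|M_v(N)z_u-M_u(N)z_u\|\le C/K.\tag{7}$$

*Step 4: Comparing the two ends of an edge.* Fix such an edge and put $\ell=e_v(u)$. Call a stage $i\in[N]$ *early* if $i\gamma<\ell$, and *late* if $(i-2)\gamma\ge\ell$. At most two stages are neither. We show that $M_u$ and $M_v$ stay close during the early stages, and that afterwards neither moves the image of $z_u$ by much.

Suppose that $i\ge0$ and $i\gamma<\ell$. Then $t=\tau_{v,i}$ satisfies $t<u$ and $e_v(t)=i\gamma$. By (3), $|e_u(t)-i\gamma|\le\delta$. As $e_u(t)\le e_u(n)$, it follows that $|e_u(t)-e_u(\tau_{u,i})|\le\delta$. Now (2) and (3) give
$$\|B_{u,i}-B_{v,i}\|\le\sqrt{3\delta}+4\sqrt\delta\le6K^{-32}.\tag{8}$$

Let $i$ be an early stage, and write $F=F_{v,i}$, $F'=F_{u,i}$ and $D=(F-F')/2$. By (8), $\|D\|\le6K^{-32}$. For every $U$, the function $Q_U^{1/2}$ is a norm, bounded by $(1+2K\gamma/\eta)^{1/2}\|\cdot\|\le2K^6\|\cdot\|$. Thus $Q_U(D)^{1/2}\le\rho$, where $\rho=12K^{-26}$. Adding $D$ takes the matrices admissible for $F'$ onto those admissible for $F$, so
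$$|m(U,F)^{1/2}-m(U,F')^{1/2}|\le\rho.$$

Take $U=U_{u,i,j}$. By (4) and the last inequality, $m(U,F)\le1$. Also
$$Q_U\big(X(U,F')+D\big)^{1/2}\le m(U,F)^{1/2}+2\rho.$$
Lemma 3(i) now gives $\|X(U,F')+D-X(U,F)\|^2\le8\rho$, and therefore
$$\|X(U_{u,i,j},F')-X(U_{u,i,j},F)\|\le CK^{-13}.\tag{9}$$

The sequences $(U_{u,i,j})_j$ and $(U_{v,i,j})_j$ interlace. To see this, note that every element of $U_{u,i,j}$ is at most $u$. The same holds for each $p\in U_{v,i,j}$, because $e_v(p)\le(i-1)\gamma<e_v(u)$. So (1) and (3) apply to all these elements, and give the two inclusions. Lemma 3(ii), with $F$ fixed and $M=1$, together with (9) yields
$$\|X_{u,i}-X_{v,i}\|\le4J^{-1/2}+CK^{-13}\le CK^{-13}.\tag{10}$$

During an early stage we have
$$(M_vM_u^{-1})'=M_v\big(\tilde B_v^{-1}X_{v,i}-\tilde B_u^{-1}X_{u,i}\big)M_u^{-1}.$$
By (5), (6), (8) and (10), the operator norm of this derivative is at most
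$$\sqrt2K\,\big(K\cdot CK^{-13}+K^2\cdot6K^{-32}\big)\le CK^{-11}.$$
Let $i_0\le N$ be the number of early stages, possibly zero. Then $\|M_v(i_0)M_u(i_0)^{-1}-I\|_{\rm op}\le CK^{-5}$. Since $\|M_u(i_0)z_u\|\le2K$,
$$\|M_v(i_0)z_u-M_u(i_0)z_u\|\le CK^{-4}.$$

In a stage that is neither early nor late, (5) and (6) show that each of $M_vz_u$ and $M_uz_u$ moves by at most $\sqrt K\cdot2\sqrt\gamma\cdot\sqrt{2K}\le3/K$.

In a late stage $i$, the vertex $u$ belongs to $U_{v,i,1}$. It also belongs to $U_{u,i,1}$, since $e_u(u)\le\ell+\delta$ by (3). So each of the two vectors moves by at most $2\sqrt{K\eta}=2K^{-7}$ in this stage, and by at most $2/K$ in all the late stages together. Adding these estimates proves (7). □

## 3 Preserving the Edges of a Graph

Weak coloring numbers are controlled by short subdivisions. We use the following weakened form of the bounds in [9, Sect. 2 and Theorem 3.1], which build on work of Kierstead and Yang, Zhu, and Dvořák. For every graph $G$ and every $r\ge1$,
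$$\operatorname{wcol}_r(G)\le\Big(7r\big(2+d_{2r}(G)\big)^3\Big)^{r^2}.\tag{11}$$

**Theorem 5** *Let $0<\varepsilon\le1/2$ and $A\ge1$. For every graph $G$ on $n$ vertices and every integer $r\ge(A/\varepsilon)^C$,*
$$k_{\varepsilon,A}(G)\le r\log\big(2+d_r(G)\big)+C\,\frac{\log n}{\log r}.$$

*Proof* We pass to inner products through the Gaussian kernel, as was done in [3, 8]. Let $x_1,\dots,x_n$ have edge lengths in $[1,A]$, and put $\beta=\varepsilon/A^2$. By Schoenberg's theorem [18] there are unit vectors $x'_v\in\mathbb R^n$ with
$$\langle x'_u,x'_v\rangle=\exp\big(-\beta\|x_u-x_v\|^2\big).$$
For an edge $uv$ of length $a$ we have $\beta a^2\le\varepsilon$, so
$$(1-\varepsilon/2)a^2\le\frac{\|x'_u-x'_v\|^2}{2\beta}\le a^2.$$

Apply Theorem 1 to the vectors $x'_v$, with $K=\lfloor r^{1/300}\rfloor$. If the exponent in the assumption on $r$ is large enough, the error in the inner products is at most $\varepsilon\beta/4$. Squared edge lengths then change by at most $\varepsilon\beta$. As $a\ge1$, the resulting vectors satisfy
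$$(1-\varepsilon)a^2\le\frac{\|y_u-y_v\|^2}{2\beta}\le(1+\varepsilon)a^2,$$
and it remains to rescale them.

Put $r'=2K^{66}$. By (11), the dimension is at most
$$C\frac{\log n}{\log K}+C(r')^4\log\big(2+d_{2r'}(G)\big).$$
For $r$ in the stated range, $2r'\le r$ and $C(r')^4\le r$. □

The lower bound combines the use of subdivisions in [17] and [10] with a counting argument of the type in [2, 14].

**Theorem 6** *Let $r\ge1$ be an integer, $A\ge12r$ and $0<\varepsilon\le1/2$. For every graph $G$ with at least one edge,*
$$k_{\varepsilon,A}(G)\ge\frac19\log\frac{d_r(G)}4.$$
*This holds even if one considers only configurations in which every distance is $1$ or $A$.*

*Proof* Put $d=d_r(G)$ and $k=k_{\varepsilon,A}(G)$. A graph of average degree $d$ has a connected bipartite subgraph $H$ of minimum degree at least $d/4$. So $G$ contains an $r$-short subdivision of such an $H$. Let $S$ and $T$ be the sides of $H$, with $|S|\ge|T|$. There are at least $(d/4)^{|S|}$ maps $\varphi:S\to T$ that send each vertex to one of its neighbors in $H$.

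Given $\varphi$, partition $V$ as follows. The class of $t\in T$ consists of $t$, the set $\varphi^{-1}(t)$, and the interior vertices of the subdivided edges at $t$. The remaining vertices form one more class. Writing $\pi(v)$ for the class of $v$, put
$$x_v=2^{-1/2}\big(f_v+\sqrt{A^2-1}\,f'_{\pi(v)}\big),$$
where the $f$'s and $f'$'s together are orthonormal. Distances are 1 within a class and $A$ between classes. These $n$ points can be placed isometrically in $\mathbb R^n$.

Let $y_v\in\mathbb R^k$ preserve the edges of $G$ up to $1\pm\varepsilon$, and let $st$ be an edge of $H$, with $s\in S$. Along the corresponding path, the first edge has length 1 if $t=\varphi(s)$ and length $A$ otherwise. All the other edges have length 1. Since $(1+\varepsilon)r\le A/8$,
$$\|y_s-y_t\|\le\frac A8\quad\text{if }t=\varphi(s),\qquad\frac{3A}8\le\|y_s-y_t\|\le\frac{13A}8\quad\text{otherwise}.$$

Translate so that a fixed vertex of $H$ is at the origin. Round the images of the vertices of $H$ to a fixed maximal $A/20$-separated subset of $\mathbb R^k$ containing the origin. After rounding, an edge $st$ of $H$ is shorter than $A/4$ exactly when $t=\varphi(s)$. Thus the rounded configuration determines $\varphi$.

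On the other hand, every edge of $H$ now has length at most $2A$. A ball of radius $2A$ contains at most $81^k$ points of the separated set, by comparison of volumes. Following a spanning tree of $H$, we see that there are at most $81^{k(|S|+|T|)}$ rounded configurations. Hence $(d/4)^{|S|}\le81^{2k|S|}$, and the theorem follows because $2\log81<9$. □

## 4 Classes of Graphs

We use a basic result of Nešetřil and Ossona de Mendez [16]. If a class is nowhere dense, then for every fixed $r$ its $n$-vertex members satisfy $d_r(G)\le n^{o(1)}$.

**Theorem 7** *Let $\mathcal C$ be a class of graphs closed under taking subgraphs.*

(i) *If $\mathcal C$ is nowhere dense, then for all fixed $0<\varepsilon\le1/2$ and $A\ge1$, its $n$-vertex members satisfy $k_{\varepsilon,A}(G)=o(\log n)$.*

(ii) *Otherwise there is an $A$ such that $\mathcal C$ contains graphs with arbitrarily many vertices $n$ and $k_{1/2,A}(G)\ge\frac1{20}\log n$.*

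*Proof* In case (i), Theorem 5 shows that for every fixed sufficiently large $r$,
$$\limsup_{n\to\infty}\frac{k_{\varepsilon,A}(G)}{\log n}\le\frac C{\log r}.$$
Now let $r\to\infty$.

In case (ii) there is an $r$ such that, for every $h$, the class contains an $r$-short subdivision $G$ of $K_h$. This graph has $n\le rh^2$ vertices and $d_r(G)\ge h-1$. Theorem 6 with $A=12r$ gives $k_{1/2,A}(G)\ge(1/18-o(1))\log n$ as $h\to\infty$. □

*Remarks*

1. The same two theorems give a criterion that needs no closure assumption. For any sequence of graphs $G_n$ on $n$ vertices, $k_{\varepsilon,A}(G_n)=o(\log n)$ for all fixed $\varepsilon$ and $A$ if and only if $d_r(G_n)\le n^{o(1)}$ for all fixed $r$. This covers, for example, graphs of treewidth $n^{o(1)}$.

2. The dichotomy also holds for the completion problem of Theorem 1, with a fixed additive error in the inner products. The upper bound follows from Theorem 1 and (11). The lower bound, for a sufficiently small error depending on the class, follows from (ii) and the reduction in the proof of Theorem 5.

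3. In (i) one cannot also require that nonedges be contracted by at most a factor $1-\varepsilon$. Graphs of bounded degree form a nowhere dense class, and under this requirement expanders need dimension $\Omega(\log n)$ [17, Theorem 11].

A class has *bounded expansion* if each $d_r$ is bounded on it. By Theorem 6, this is necessary for $k_{\varepsilon,A}$ to be bounded on the class for all $\varepsilon$ and $A$. We have not been able to decide whether it is sufficient. It would be, if the term $\log n/\log r$ could be removed from Theorem 5.

## 5 Graphs of Large Girth

Graphs of large girth may have polynomially large degrees, and they give a concrete instance of our bounds. We recall two classical facts [5, Chap. III]. A graph with at most $n$ vertices and girth greater than $2q$ has average degree at most $2(n^{1/q}+1)$. Conversely, for $n\ge g\ge3$ there are $n$-vertex graphs with girth at least $g$ and average degree at least $cn^{1/g}$.

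**Corollary 8** *Let $n\ge g\ge3$, $0<\varepsilon\le1/2$ and $A\ge12$, and put $t=\min(g,\log n)$. If $t\ge(A/\varepsilon)^C$, then every $n$-vertex graph of girth at least $g$ satisfies*
$$k_{\varepsilon,A}(G)\le C\,\frac{\log n}{\log t}.$$
*Without any assumption on $t$, some such graph satisfies $k_{\varepsilon,A}(G)\ge\frac{\log n}{9g}-C$.*

*Proof* Take $r=\lfloor t^{1/3}\rfloor$. A graph with an $r$-short subdivision in $G$ has girth at least $g/r\ge r^2$. Since $r^2\le\log n$, the first fact gives
$$r\log\big(2+d_r(G)\big)\le Cr\Big(1+\frac{\log n}{r^2}\Big)\le C\,\frac{\log n}r,$$
and Theorem 5 applies. The lower bound follows from the second fact and Theorem 6 with $r=1$. □

If the girths of a sequence of graphs tend to infinity, then only finitely many of them contain an $r$-short subdivision of a triangle, for each $r$. Their subgraphs therefore form a nowhere dense class. Letting $g$ grow sufficiently slowly in Corollary 8 shows that, for every function $f(n)=o(\log n)$, some nowhere dense class contains arbitrarily large graphs with $k_{1/2,12}(G)>f(n)$. So the conclusion of Theorem 7(i) cannot be improved.

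## References

1. Abraham, I., Bartal, Y., Neiman, O.: On low dimensional local embeddings. In: SODA, pp. 875–884 (2009)
2. Alon, N., Klartag, B.: Optimal compression of approximate inner products and dimension reduction. In: FOCS, pp. 639–650 (2017)
3. Bartal, Y., Recht, B., Schulman, L.J.: Dimensionality reduction: beyond the Johnson–Lindenstrauss bound. In: SODA (2011)
4. Belk, M., Connelly, R.: Realizability of graphs. Discrete Comput. Geom. **37**, 125–137 (2007)
5. Bollobás, B.: Extremal Graph Theory. Academic Press, London (1978)
6. Fiorini, S., Huynh, T., Joret, G., Muller, C.: Unavoidable minors for graphs with large $\ell_p$-dimension. Discrete Comput. Geom. **66**, 301–343 (2021)
7. Frieze, A., Kannan, R.: Quick approximation to matrices and applications. Combinatorica **19**, 175–220 (1999)
8. Gottlieb, L.-A., Krauthgamer, R.: A nonlinear approach to dimension reduction. Discrete Comput. Geom. **54**, 291–315 (2015)
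9. Grohe, M., Kreutzer, S., Rabinovich, R., Siebertz, S., Stavropoulos, K.: Coloring and covering nowhere dense graphs. SIAM J. Discrete Math. **32**, 2467–2481 (2018). arXiv:1602.05926
10. Jain, V., Tu, D.: On graphically local versions of metric embeddings. arXiv:2608.15779 (2026)
11. Johnson, W.B., Lindenstrauss, J.: Extensions of Lipschitz mappings into a Hilbert space. Contemp. Math. **26**, 189–206 (1984)
12. Kato, T.: On the adiabatic theorem of quantum mechanics. J. Phys. Soc. Japan **5**, 435–439 (1950)
13. Kierstead, H.A., Yang, D.: Orderings on graphs and game coloring number. Order **20**, 255–264 (2003)
14. Larsen, K.G., Nelson, J.: Optimality of the Johnson–Lindenstrauss lemma. In: FOCS, pp. 633–638 (2017)
15. Laurent, M., Varvitsiotis, A.: A new graph parameter related to bounded rank positive semidefinite matrix completions. Math. Program. **145**, 291–325 (2014)
16. Nešetřil, J., Ossona de Mendez, P.: On nowhere dense graphs. Eur. J. Comb. **32**, 600–617 (2011)
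17. Schechtman, G., Shraibman, A.: Lower bounds for local versions of dimension reductions. Discrete Comput. Geom. **41**, 273–283 (2009)
18. Schoenberg, I.J.: Metric spaces and positive definite functions. Trans. Am. Math. Soc. **44**, 522–536 (1938)
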